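# A Threshold in the Classification Error of Multi-class Pegasos

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Chen and Yang show that their Pegasos-type multi-class SVM solver needs $\tilde O(B^2/\alpha^2)$ iterations to come within $\alpha$ of the loss of a predictor of norm $B$. We determine how far this can be improved for classification error. We study the last iterate with batch size one and features in the unit ball, in the worst case over distributions separable with margin $1/B$. Let $\lambda$ be the regularization parameter, $T$ the number of iterations and $N$ the number of training examples. Up to logarithmic factors and truncation at 1, the expected test error is $\lambda B^2+B^2/N+1/(\lambda T)$ when $\lambda T$ is below a constant multiple of $B$. The last term disappears once $\lambda T$ exceeds $B$ by a polylogarithmic factor. Consequently, with the best $\lambda$, error $\alpha$ takes $\tilde\Theta(\min\{B^2/\alpha^2,B^3/\alpha\})$ iterations for every $N$ above $\tilde O(B^2/\alpha)$. The logistic regression solver of the same framework needs only $\tilde O(B^2/\alpha)$. The lower bounds use two classes, and the upper bounds hold for any number of classes.**

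***Keywords*—multi-class learning; Pegasos; last iterate; inverse dependency; lower bounds**

## I. Introduction

The training time of a stochastic solver is usually bounded through its objective value. For binary SVM, [2] introduced Pegasos, and [3] derived a time bound that decreases with the number of examples. Chen, Chen and Yang [1] extended this analysis to multi-class losses. They bound the excess loss over a predictor of norm $B$ by

$$\tilde O\Big(\lambda B^2+\frac1{\lambda T}+\frac1{\lambda N}\Big),\tag{1}$$

which gives $\tilde O(B^2/\alpha^2)$ iterations when $N$ is large. Their experiments measure the time to a given *accuracy*. There the time stops decreasing beyond some data size, and they leave the explanation open.

On separable data one might expect much better than (1). Online-to-batch conversion of the perceptron gives error $O(B^2/T)$ (see [4]). Moreover, [5] showed that returning the last iterate costs only a factor $\log T$ in the worst-case objective value, and [6] showed this factor to be necessary. For constant step sizes in fixed dimension, [7] obtained the rate $1/\sqrt T$ for the last iterate. Rates near $1/T$ for the last iterate on noiseless problems are known for smooth losses [8], [9]. These results do not determine the classification error of the iterate that the SVM solver returns. To our knowledge, no bound for it of better order than $B/\sqrt T$ has been published, nor a lower bound on separable data beyond the statistical one.

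**Contributions** All results concern batch size one. First, we show that on separable data the term $1/(\lambda T)$ is real in classification error whenever $1\le\lambda T\le B/360$, however large $N$ is. The main construction has three types of examples in three dimensions. Second, we show that this term disappears when $\lambda T$ exceeds $B$ by a polylogarithmic factor. This follows from a multiplicative oracle inequality that does not need separability. Third, we obtain the worst-case time to accuracy on separable data, up to logarithmic factors. It is flat in $N$ almost as soon as learning is possible. Finally, we show that the logistic regression solver is polynomially faster in this worst case, although [1] gives both solvers the same bound.

## II. Preliminaries

### A. Regularized Learning

An example is $z=(x,y)$ with $\|x\|\le1$ and $y\in\{1,\dots,K\}$. A predictor $w$ has one vector $w^k$ per class, and $\|w\|$ is its Frobenius norm. Its margin is

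$$m(w;z)=\langle w^y,x\rangle-\max_{k\ne y}\langle w^k,x\rangle ,$$

which is $\sqrt2$-Lipschitz in $w$. The two losses are

$$l_{SVM}=\max\{0,1-m(w;z)\},\qquad l_{LR}=\ln\sum_k e^{\langle w^k-w^y,x\rangle}.$$

The loss $l$ is $l_{SVM}$ unless stated otherwise.

The training set consists of $N$ independent draws from $P$, and $Q$ is its empirical distribution. We write $L=\mathbb E_P\,l$, $\hat L=\mathbb E_Q\,l$ and $f(w)=\hat L(w)+\frac\lambda2\|w\|^2$. The test error is $\operatorname{err}(w)=P[m(w;z)\le0]$.

Throughout, $K,N,T\ge2$, $B\ge4$, and

$$\rho=\lambda T,\qquad \iota=\ln(eKT).$$

The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive absolute constants.

### B. The Solver

We use the MCID Solver of [1] with batch size one. It starts from $w_0=0$. Step $t$ draws $z_t\sim Q$, takes a negative sub-gradient $\psi_t$ of $l(\cdot;z_t)$ at $w_{t-1}$, and sets

$$w_t=w_{t-1}-\frac{g_t}{\lambda t},\qquad g_t=\lambda w_{t-1}-\psi_t .$$

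The output is $w_T$. Equivalently,

$$S_t:=\lambda t\,w_t=\psi_1+\dots+\psi_t .$$

Let $\bar\psi_t$ be the mean of $\psi_t$ given the training set and the earlier draws, and let $\xi_t=\psi_t-\bar\psi_t$. Expanding the square and using the $\lambda$-strong convexity of $f$ gives, for every $v$,

$$\frac{\lambda t}2\|w_t-v\|^2+f(w_{t-1})-f(v)\le\frac{\lambda(t-1)}2\|w_{t-1}-v\|^2+\frac{\|g_t\|^2}{2\lambda t}+\langle\xi_t,w_{t-1}-v\rangle.\tag2$$

### C. Multi-class SVM

Let $I_t$ be the indicator of $m(w_{t-1};z_t)<1$. We call such a step an *update*. At an update, $\psi_t$ adds $x_t$ to the true class and subtracts it from a highest-scoring wrong class. Otherwise $\psi_t=0$. Thus $S_t$ is a perceptron whose margin threshold grows linearly in time, as observed for two classes in [10]. For every predictor $U$,

$$\|\psi_t\|^2\le2I_t,\qquad\langle w_{t-1},\psi_t\rangle\le I_t,\qquad\langle U,\psi_t\rangle\ge I_t-l(U;z_t).\tag3$$

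As in the usual perceptron argument, the first two inequalities give

$$\|S_t\|^2\le(2\rho+2)\sum_{s\le t}I_s\qquad(t\le T).\tag4$$

We call $P$ *$B$-separable* if some $U$ with $\|U\|\le B$ has $m(U;z)\ge1$ almost surely. Define

$$\mathcal E(\lambda,T,N)=\sup_P\ \mathbb E\operatorname{err}(w_T).$$

The supremum is over $B$-separable problems of any dimension with at most $K$ classes. The solver is run with the problem's own number of classes.

## III. The Main Results

**Theorem 1.** *(a) If $\lambda T\le B/360$, then*

$$\min\Big\{1,\ \lambda B^2+\frac{B^2}N+\frac1{\lambda T}\Big\}\lesssim\mathcal E(\lambda,T,N)\lesssim\lambda B^2+\frac{\iota B^2}N+\frac{\iota}{\lambda T}.$$

*(b) If $\lambda T\ge CB\iota^3$, then*

$$\min\Big\{1,\ \lambda B^2+\frac{B^2}N\Big\}\lesssim\mathcal E(\lambda,T,N)\lesssim\lambda B^2+\frac{\iota B^2}N .$$

*The upper bound in (a) and the lower bound in (b) hold for every $\lambda>0$.*

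The main new parts are the lower bound in (a) and the upper bound in (b). To see their effect, take $N\ge T\gg B^4$. At $\lambda T=B/360$ the worst-case error is at least $c/B$, however large $T$ is. Multiplying $\lambda$ by a polylogarithmic factor lowers it to $\tilde O(B^3/T)$.

The upper bound in (b) is a special case of the next theorem, which does not assume separability.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Fix $U$ with $\|U\|\le B$, and suppose that $\varepsilon:=C_0B\iota^3/(\lambda T)\le1/4$.*

*(a) For every training set, with probability at least $1-1/T$ over the draws, all $\beta\in[0,1/2]$ satisfy*

$$Q[m(w_T;z)\le\beta]\le\frac{1+\varepsilon}{1-\beta-\varepsilon}\big(\hat L(U)+\lambda B^2\big).$$

*(b) For every distribution $P$,*

$$\mathbb E\operatorname{err}(w_T)\lesssim\Big(1+\frac{\iota}{\lambda N}\Big)\big(L(U)+\lambda B^2\big).$$

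By Theorem 1(a), the condition on $\lambda T$ in part (b) is necessary up to the factor $\iota^3$ and constants.

### A. Application to Inverse Time Dependency

Let $T^*(N,\alpha)$ be the least $T$ for which some $\lambda$ gives $\mathcal E(\lambda,T,N)\le\alpha$.

**Corollary 1.** *Let $0<\alpha\le c$, and put $T_0=\min\{B^2/\alpha^2,B^3/\alpha\}$ and $\iota_0=\ln(KB/\alpha)$.*

- *For every $N$, $T^*(N,\alpha)\gtrsim T_0$.*
- *If $N\le cB^2/\alpha$, then $T^*(N,\alpha)=\infty$.*
- *If $N\ge C\iota_0B^2/\alpha$, then $T^*(N,\alpha)\lesssim\iota_0^3\,T_0$.*

*Proof:* Suppose $\mathcal E\le\alpha$. Theorem 1 forces $\lambda\lesssim\alpha/B^2$ and $N\gtrsim B^2/\alpha$. It also forces either $\lambda T>B/360$ or $\lambda T\gtrsim1/\alpha$. This proves the first two claims.

For the third, take $\lambda=c'\alpha/B^2$ with $c'$ small, and then $T=\lceil C'\iota_0^3T_0\rceil$ with $C'$ large. We have $\iota\lesssim\iota_0+\ln C'$. Apply the upper bound in Theorem 1(a) if $\alpha\ge1/B$, and the one in (b) otherwise. ■

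So the rate $B^2/\alpha^2$ of [1] is tight for $\alpha\ge1/B$, even for classification error on separable data. For smaller $\alpha$ it improves to $B^3/\alpha$ and no further. In both cases, data beyond $\tilde O(B^2/\alpha)$ examples saves at most a polylogarithmic factor of worst-case time.

## IV. Analysis

We prove the lower bounds first. We then analyze the solver on a fixed training set and pass to the test error.

### A. Lower Bounds

Take vectors $v_i$ with $\|v_i\|^2\le2$, probabilities $\mu_i$, and a scale $\kappa\in(0,1]$. Draw a *type* $i$ with probability $\mu_i$ and a uniform label $y\in\{1,2\}$. Set $x=\sqrt{\kappa/2}\,v_i$ if $y=1$, and $x=-\sqrt{\kappa/2}\,v_i$ if $y=2$.

Let $s$ be the sum of the vectors $v_i$ over the updates made so far. Then $S_t^1=-S_t^2=\sqrt{\kappa/2}\,s$, and the margin of $w_t$ on type $i$ is $\kappa\langle s,v_i\rangle/(\lambda t)$. This gives three rules.

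- Step 1 is always an update. For $t\ge1$, a draw of type $i$ at step $t+1$ is an update exactly when $\langle s,v_i\rangle<\theta_t:=\lambda t/\kappa$.
- Type $i$ is misclassified when $\langle s,v_i\rangle<0$.
- The problem is $B$-separable if some $u$ has $\langle u,v_i\rangle\ge1$ for all $i$ and $\|u\|^2\le\kappa B^2$. A separator is $U^1=-U^2=u/\sqrt{2\kappa}$.

**Lemma 1.** *For all $\lambda>0$,*

$$\mathcal E(\lambda,T,N)\gtrsim\min\{1,\ \lambda B^2+B^2/\min(N,T)\}.$$

*Proof:* The second term is the standard bound of [11], and it applies to any learner that sees only the drawn examples. Let $j=\lfloor B^2\rfloor$ and $n=\min(N,T)$. Assign independent random binary labels to $j$ orthonormal points. Every labeling is $B$-separable. Give $j-1$ of the points mass $\mu=1/(2\max\{n,j\})$ each, and the last point the remaining mass. Each light point is unseen with probability at least $1/2$. Hence some labeling has expected error at least $(j-1)\mu/4$.

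For the first term, take

$$v_1=(1,0),\quad v_2=(-1,1),\quad u=(1,2),\quad\kappa=5/B^2.$$

Put $a=\min\{1,\lambda/\kappa\}$ and $\mu_2=1-\mu_1=a/18$. By Markov's inequality, the number $Z$ of type 2 draws is less than $aT/9$ with probability at least $1/2$.

Let $n_i$ be the number of type $i$ updates. There are at least $T/3$ steps $t+1\le T$ with $t\ge T/2$. If every type 1 draw among them is an update, then $n_1\ge T/3-Z$. Otherwise, at one of them, $s_1\ge\theta_t\ge aT/2$, and so $n_1\ge aT/2$. In both cases, on the event above, the final state satisfies

$$\langle s,v_2\rangle=2n_2-n_1\le3Z-aT/3<0 .$$

The expected error is therefore at least $a/36$. ■

**Lemma 2.** *If $\rho\le1/2$, then $\mathcal E(\lambda,T,N)\ge1/54$.*

*Proof:* Let $\kappa=1$ and $a=\lambda(T-2)\in[0,1/2]$. Give equal mass to

$$v_1=(1,0,0),\quad v_2=(a,1,0),\quad v_3=(\tfrac12,-1,\tfrac12),$$

and take $u=(1,1,3)$. With probability at least $(1-1/N)/9\ge1/18$, the first draw has type 1 and the last has type 2. After step 1 the three inner products are $1,a,\frac12$, so no update occurs in steps $2,\dots,T-1$. Step $T$ is an update, and $\langle v_1+v_2,v_3\rangle<0$. ■

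The remaining case is harder. When $\rho$ is large, a late step changes a margin by only $O(1/\rho)$, so no single step can turn a margin of 1 into a mistake. We instead produce a burst of about $\rho^2$ updates just before time $T$. The first coordinate of $s$ will be an integer. When $\theta_t$ crosses an integer, two nearly opposite examples update alternately, and this pushes the second coordinate a long way. A third example is too rare to respond in time.

**Lemma 3.** *If $1/2<\rho\le B/360$, then $\mathcal E(\lambda,T,N)\gtrsim1/\rho$.*

*Proof:* Let $b=60\rho$, so that $30\le b\le B/6$. If $T<4b^3$, then $\lambda B^2=\rho B^2/T\ge9/60$. In that case, and also when $N<100$, Lemma 1 gives a constant lower bound. So assume $T\ge4b^3$ and $N\ge100$.

*Construction.* Put

$$H=\lceil12b^2\rceil,\quad t_0=T-H,\quad J=\lceil\lambda t_0\rceil,\quad\kappa=\lambda t_0/J .$$

Then $H\le13b^2$, $t_0\ge T/2\ge2b^3$, $J\le b/20$ and $\kappa\in[1/4,1]$. The threshold is $\theta_t=Jt/t_0$. Take

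$$v_1=(1,0,0),\quad v_2=(-1,1/b,0),\quad v_3=(0,-1,1),$$

with $\mu_3=1/(2000b)$ and $\mu_1=\mu_2=(1-\mu_3)/2$. The vector $u=(1,2b,2b+1)$ has all three inner products equal to 1, and $\|u\|^2\le9b^2\le\kappa B^2$.

*A good event.* By the inequalities of Chebyshev and Markov, with probability at least $1/2$ the training frequencies satisfy $\hat\mu_1,\hat\mu_2\ge1/3$ and $\hat\mu_3\le4\mu_3$. Fix such a training set.

Before each step, designate one of the types 1 and 2, choosing one that would cause an update if possible. Among the last $k$ steps, let $W_k$ count the draws of the designated type and let $Z_k$ count the draws of type 3.

The averages $Z_k/k$ form a backward martingale. By Doob's inequality, their maximum exceeds $1/(104b)$ with probability at most $104b\hat\mu_3\le1/4$. By the Azuma–Hoeffding inequality, $\Pr[W_k<k/4]\le e^{-k/72}$, and these probabilities sum to less than $1/4$ over $k\ge H$. So with conditional probability at least $1/2$,

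$$Z_k\le\frac k{104b}\quad(0\le k\le T),\qquad W_k\ge\frac k4\quad(H\le k\le T).\tag5$$

Assume (5). In particular $Z_H\le b/8$.

*The third coordinate stays small.* Every update in the first $t_0$ steps starts from a state with $\langle s,v_i\rangle<J$. Only type $i$ increases $s_i$, and $s_1$ is an integer. Hence, up to time $t_0$, we have in turn

$$s_1\le J,\qquad s_2\le2bJ+1,\qquad s_3\le2bJ+J+2 .$$

Since $J+2\le b/8$ and $Z_H\le b/8$, at time $T$ we have

$$s_3\le2bJ+b/4.\tag6$$

*The second coordinate becomes large.* Let $\Phi=s_1+2bs_2$. An update of type 1 or 2 raises $\Phi$ by 1, and an update of type 3 lowers it by $2b$.

Call time $t$ *quiet* if $\langle s,v_1\rangle\ge\theta_t$ and $\langle s,v_2\rangle\ge\theta_t$. Time 0 is quiet. At a quiet time, integrality gives $s_1\ge\lceil\theta_t\rceil$. Therefore $s_2\ge b(\theta_t+\lceil\theta_t\rceil)$ and

$$\Phi_t\ge2b^2(\theta_t+\lceil\theta_t\rceil).$$

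Let $T-k$ be the last quiet time. Every designated draw after step $T-k+1$ is an update. There are two cases.

- If $k<H$, then $\theta_{T-k}>J$. So $\Phi_T\ge4b^2J+2b^2-2bZ_H\ge4b^2J+\frac74b^2$.
- If $k\ge H$, then $\Phi_{T-k}\ge4b^2\theta_{T-k}\ge4b^2J-(k-H)/10$, because $4b^2J/t_0\le1/10$. By (5),

$$\Phi_T\ge4b^2J-\frac{k-H}{10}+\frac k4-1-\frac k{52}\ge4b^2J+\frac H5-1\ge4b^2J+\frac74b^2 .$$

All thresholds are at most $2J$, so $s_1\le2J\le b^2/4$ at all times. In both cases, $s_2\ge2bJ+3b/4$ at time $T$. Together with (6), this gives $\langle s,v_3\rangle\le-b/2$. The expected error is at least $\mu_3/4$. ■

### B. Convergence Above the Threshold

The burst in Lemma 3 moves $S_t$ by about $b\lesssim B$. We now show that, with high probability, $S_T$ is within $\tilde O(B)$ of $\rho w_\tau$ for some earlier iterate $w_\tau$ with a nearly optimal objective value.

We use the suffix recursion of [5], with martingale terms bounded through the quantities they control, as in [6]. The additional idea is to express every error through the largest update rate over a suffix of the run, and then to bound that rate in terms of itself.

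Fix the training set. Let $p_t$ be the conditional probability of an update at step $t$, and let $V_\tau=\sum_{\tau<t\le T}p_t$.

**Lemma 4.** *Fix at most $T+3$ predictable sequences $(a_s)$ with $\|a_s\|\le3T$. With probability at least $1-1/T$, for each sequence and all $0\le\tau<t\le T$,*

$$\Big|\sum_{s=\tau+1}^t\langle\xi_s,a_s\rangle\Big|\lesssim\Big(\frac1T+\max_{\tau<s\le T}\|a_s\|\Big)\sqrt{\iota(\iota+V_\tau)},\qquad\sum_{s=\tau+1}^TI_s\lesssim\iota+V_\tau .$$

*Proof:* We use Freedman's inequality [12]. For martingale differences bounded by $R$, the probability that at some time their sum is at least $x$ while their total conditional variance is at most $\sigma^2$ is at most $\exp(-x^2/(2\sigma^2+2Rx))$.

Fix $\tau$ and powers of two $A\in[1/T,8T]$ and $v\in[\iota,2(\iota+T)]$. The differences $\langle\xi_s,a_s\rangle\mathbf 1\{\|a_s\|\le A\}$ are bounded by $3A$ and have conditional variance at most $2A^2p_s$. Apply the inequality to both signs with $\sigma^2=2A^2v$ and $x=CA\sqrt{\iota v}$. The failure probability is at most $2\exp(-C^2\iota/(4+6C))$. Treat the differences $I_s-p_s$ in the same way, with $A=1$.

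The number of choices is polynomial in $T$, so a union bound applies for large $C$. Finally, choose $A$ and $v$ by rounding up $1/T+\max_{s>\tau}\|a_s\|$ and $\iota+V_\tau$. ■

*Proof of Theorem 2(a):* Put $\phi=\hat L(U)+\lambda B^2$. We may assume $\phi\le1$, and hence $\lambda\le1$. We take $C_0\ge8$, so that $32B\iota^3\le\rho\le T$. The implied constants below do not depend on $C_0$.

Let $w^*$ minimize $f$, and let $\delta_t=f(w_t)-f(w^*)\ge0$. Since $f(w^*)\le f(U)\le\phi$, we have $\|w^*\|^2\le2\phi/\lambda$. Define

$$h_0=\Big\lceil\frac{B^2\iota^3}\phi\Big\rceil,\qquad\Lambda=\max\Big\{\phi,\ \max_{h_0\le h\le T}\frac{V_{T-h}}h\Big\}.$$

Then $h_0\le2B^2\iota^3/\phi\le2\iota^3/\lambda\le T/16$. For $h\ge h_0$ we have $\Lambda h\ge\iota$, and so $\iota+V_{T-h}\le2\Lambda h$.

Put $R_t=S_t-\lambda tw^*$. We work on the event of Lemma 4 for the sequences

$$U,\qquad R_{s-1},\qquad w_{s-1}-w^*,\qquad(w_{s-1}-w_\tau)\mathbf 1\{s>\tau\}\quad(0\le\tau<T).$$

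Their norms are at most $3T$, since $\|S_t\|\le\sqrt2\,t$ and $\lambda\ge32/T$.

*Step 1: global bounds.* By (4) and Lemma 4,

$$\|S_T\|\lesssim T\sqrt{\lambda\Lambda},\qquad\|w_t\|^2\lesssim\Lambda/\lambda\quad(T/2\le t\le T).\tag7$$

We have $-\bar\psi_t\in\partial\hat L(w_{t-1})$ and $-\lambda w^*\in\partial\hat L(w^*)$. Monotonicity of the sub-differential gives $\langle R_{t-1},\bar\psi_t-\lambda w^*\rangle\le0$. Hence

$$\|R_t\|^2\le\|R_{t-1}\|^2+2\langle\xi_t,R_{t-1}\rangle+\|\psi_t-\lambda w^*\|^2 .$$

Summing, $R=\max_t\|R_t\|$ satisfies $R^2\lesssim\Lambda T+(R+1)\sqrt{\iota\Lambda T}$. Thus $R^2\lesssim\iota\Lambda T$, and

$$\|w_t-w^*\|\lesssim\sqrt{\iota\Lambda T}/\rho\qquad(T/2\le t\le T).\tag8$$

*Step 2: suffix averages.* Let $h_0\le h\le H:=\lfloor T/2\rfloor$, $\tau=T-h$ and $v\in\{w^*,w_\tau\}$. Put

$$D=\frac1T+\max_{\tau\le t\le T}\|w_t-v\|,\qquad A_h=\frac1h\sum_{s=T-h}^{T-1}\delta_s .$$

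By (3), (7) and Lemma 4, $\sum_{t>\tau}\|g_t\|^2\lesssim\Lambda h$. Summing (2) therefore gives, for $\tau\le t\le T$,

$$\frac{\lambda t}2\|w_t-v\|^2+\sum_{s=\tau}^{t-1}\big(f(w_s)-f(v)\big)\le\frac{\lambda\tau}2\|w_\tau-v\|^2+C\Big(\frac{\Lambda h}\rho+D\sqrt{\iota\Lambda h}\Big).\tag9$$

With $v=w^*$, $h=H$ and $t=T$, (8) and (9) give $A_H\lesssim\iota\Lambda/\rho$.

Now take $v=w_\tau$. Each summand on the left of (9) is at least $-\delta_\tau$. Maximizing over $t$ and solving the quadratic inequality in $D$ gives

$$\rho D^2\lesssim h\delta_\tau+\iota\Lambda h/\rho.\tag{10}$$

By (10) and the arithmetic–geometric mean inequality, the last term of (9) is at most $h\delta_\tau/\iota+hE$, where $E=C'\iota^2\Lambda/\rho$. At $t=T$, (9) then gives $A_h\le(1+1/\iota)\delta_\tau+E$. Hence $\delta_\tau\ge(1-1/\iota)A_h-E$.

Since $(h-1)A_{h-1}=hA_h-\delta_\tau$, we obtain

$$A_{h-1}\le\Big(1+\frac1{\iota(h-1)}\Big)A_h+\frac E{h-1}.$$

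The harmonic sum up to $T$ is at most $\iota$. Iterating down from $H$,

$$A_h\le e(A_H+\iota E)\lesssim\iota^3\Lambda/\rho\qquad(h_0\le h\le H).$$

For each $h\in[h_0,T/4]$, some $\tau\in[T-2h,T-h]$ has $\delta_\tau\le2A_{2h}$. By (10), applied to the suffix of length $T-\tau$, this $\tau$ satisfies

$$\delta_\tau\lesssim\iota^3\Lambda/\rho,\qquad\rho\|w_T-w_\tau\|\lesssim\sqrt{\iota^3\Lambda h}.\tag{11}$$

*Step 3: the update rate.* Taking conditional means in (3) gives $p_t\le\hat L(U)+\langle U,\bar\psi_t\rangle$. For $h$ and $\tau$ as in (11), Lemma 4 yields

$$V_{T-h}\le V_\tau\lesssim h\phi+B\|S_T-S_\tau\|+B\sqrt{\iota\Lambda h}.$$

By (7) and (11),

$$\|S_T-S_\tau\|\le\rho\|w_T-w_\tau\|+2\lambda h\|w_\tau\|\lesssim\sqrt{\iota^3\Lambda h}+h\sqrt{\lambda\Lambda}.$$

Since $B^2\iota^3/h\le\phi$ and $\lambda B^2\le\phi$, it follows that

$$V_{T-h}/h\lesssim\phi+\sqrt{\phi\Lambda}.$$

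For $h>T/4$, the same bound follows by taking $\tau=0$ and using the first part of (7). Therefore $\Lambda\lesssim\phi+\sqrt{\phi\Lambda}$, which implies $\Lambda\lesssim\phi$.

*Step 4: margins.* Apply (11) with $h=h_0$, noting that $\Lambda h_0\lesssim B^2\iota^3$. If $C_0$ is large enough, the resulting $\tau$ satisfies

$$\hat L(w_\tau)\le\phi+\delta_\tau\le(1+\varepsilon)\phi,\qquad\sqrt2\,\|w_T-w_\tau\|\le\varepsilon .$$

Every example with $m(w_T;z)\le\beta$ then has $l(w_\tau;z)\ge1-\beta-\varepsilon$. Markov's inequality under $Q$ completes the proof. ■

### C. Generalization

The next lemma is the Gaussian PAC-Bayes margin argument of [13], stated in expectation.

**Lemma 5.** *Every randomized, data-dependent predictor $w$ satisfies*

$$\mathbb E\operatorname{err}(w)\le2\,\mathbb E\,Q[m(w;z)\le\tfrac12]+\frac{128\,\iota\,\mathbb E\|w\|^2}N+\frac3T .$$

*Proof:* Let $w'=w+\sigma G$, where $G$ is an independent standard Gaussian matrix and $\sigma^2=1/(128\iota)$. For a fixed $x$, with probability at least $1-2Ke^{-\iota}\ge1-1/T$, every class score changes by at most $1/8$.

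Write $p(v)=P[m(v;z)\le\frac14]$ and $\hat p(v)=Q[m(v;z)\le\frac14]$. Then

$$\operatorname{err}(w)\le\mathbb E_G\,p(w')+\tfrac1T,\qquad\mathbb E_G\,\hat p(w')\le Q[m(w;z)\le\tfrac12]+\tfrac1T .$$

For a fixed $v$,

$$\mathbb E\,e^{N(p/2-\hat p)}=\big(e^{p/2}(1-(1-e^{-1})p)\big)^N\le1 .$$

Apply the inequality $\mathbb E_\nu X\le\mathrm{KL}(\nu\|\pi)+\ln\mathbb E_\pi e^X$. Here $\nu$ is the joint law of the sample, $w$ and $w'$, and $\pi$ is the same law with $w'$ replaced by $\sigma G$. This gives

$$N\,\mathbb E\big[p(w')/2-\hat p(w')\big]\le\mathbb E\|w\|^2/(2\sigma^2).$$

Combining these inequalities proves the lemma. ■

*Proof of Theorem 2(b):* Whenever $\rho\ge1$, (3) and (4) give $\mathbb E\|S_T\|^2\le4\rho\,(B\,\mathbb E\|S_T\|+TL(U))$. Hence

$$\mathbb E\|w_T\|^2\le16B^2+8L(U)/\lambda.\tag{12}$$

Part (a) with $\beta=1/2$ gives $\mathbb E\,Q[m(w_T;z)\le\frac12]\le5(L(U)+\lambda B^2)+1/T$. Apply Lemma 5 and use $1/T\le\lambda$. ■

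*Proof of Theorem 1:* Lemmas 1–3 give the lower bounds. Theorem 2(b) with $L(U)=0$ gives the upper bound in (b).

The upper bound in (a) is trivial for $\rho<1$. For $\rho\ge1$ we use Theorem 1 of [5]: for a $\lambda$-strongly convex objective, step sizes $1/(\lambda t)$ and $\mathbb E\|g_t\|^2\le G^2$, the last iterate has expected sub-optimality $O(G^2(1+\ln T)/(\lambda T))$. Here $\|g_t\|^2\le8$, so

$$\mathbb E\,Q[m(w_T;z)\le\tfrac12]\le2\,\mathbb E\hat L(w_T)\lesssim\lambda B^2+\iota/\rho .$$

Lemma 5 and (12) finish the proof. ■

## V. Comparisons

The slow rate in Corollary 1 disappears if either the loss or the stopping rule is changed.

### A. Comparison with Logistic Regression

The following proof adapts the smooth-loss analysis of [8] to the step sizes $1/(\lambda t)$. A separate norm bound handles the large early steps.

**Theorem 3.** *Run the solver with $l_{LR}$ and $\lambda=8\iota/T$. On every $B$-separable problem,*

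$$\mathbb E\operatorname{err}(w_T)\lesssim\iota^3B^2\Big(\frac1T+\frac1N\Big).$$

*Proof:* We may assume $\lambda\le1$, since otherwise the bound is trivial. Let $\pi_k$ be the softmax probabilities of $w_{t-1}$ on $z_t$, and let $q_t=1-\pi_{y_t}$. For a separator $U$, we have $\|\psi_t\|^2\le2q_t$ and $\langle U,\psi_t\rangle\ge q_t$. Since $\pi\ln(1/\pi)\le\iota\pi+e^{-\iota}$,

$$\langle w_{t-1},\psi_t\rangle=\sum_{k\ne y_t}\pi_k\ln\frac{\pi_{y_t}}{\pi_k}\le\iota q_t+\frac1T .$$

Therefore, for $t\le T$,

$$\|S_t\|^2\le(2+2\rho\iota)\sum_{s\le t}q_s+2\rho\le(2+2\rho\iota)B\|S_t\|+2\rho .$$

It follows that $\|w_t\|\lesssim\iota B$ for $T/2\le t\le T$.

Since $q_t\le l_{LR}(w_{t-1};z_t)$, the conditional mean of $\|g_t\|^2$ is at most $4f(w_{t-1})$. Let $A_h$ be the average of $\mathbb Ef(w_s)$ over $\tau\le s\le T$, where $\tau=T-h+1\ge T/2$. Sum (2) over steps $\tau+1,\dots,T+1$ and take expectations. As $4/\rho=1/(2\iota)$, every $v$ determined by time $\tau$ satisfies

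$$\Big(1-\frac1{2\iota}\Big)A_h\le\mathbb Ef(v)+\frac{\lambda\tau}{2h}\,\mathbb E\|w_\tau-v\|^2 .$$

Take $v=\iota U$ and $\tau=\lceil T/2\rceil$. Since $\hat L(\iota U)\le1/T$, this longest suffix has $A_h\lesssim\lambda\iota^2B^2$.

Next take $v=w_\tau$. With $(h-1)A_{h-1}=hA_h-\mathbb Ef(w_\tau)$, this gives

$$A_{h-1}\le\Big(1+\frac1{2\iota(h-1)}\Big)A_h .$$

The product of these factors is at most $\sqrt e$, so $\mathbb Ef(w_T)=A_1\lesssim\iota^3B^2/T$. Finally, $m\le1/2$ implies $l_{LR}\ge1/3$. Apply Lemma 5. ■

By the first part of the proof of Lemma 1, this rate is optimal up to logarithmic factors. The SVM solver is slower in the worst case by a factor $\tilde\Theta(\min\{B,1/\alpha\})$.

### B. Comparison with Random Stopping

The convergence proof in [1] treats the last iterate as an iterate with a random index. For classification error the two behave differently.

Run the SVM solver on a $B$-separable problem with $\lambda=1/T$. By (3) and (4), $\|S_t\|\le4B$, and there are at most $4B^2$ updates. For an integer $t$ drawn uniformly from $[T/2,T)$, we have $\|w_t\|\le8B$ and $\mathbb E\,Q[m(w_t;z)<1]\lesssim B^2/T$. By Lemma 5, this standard online-to-batch conversion has expected error $O(B^2/T+\iota B^2/N)$. For the last iterate with the same $\lambda$ and $B\ge360$, Lemma 3 gives a constant worst-case error.

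## VI. Conclusion

For batch size one and separable data, the worst-case classification error of the multi-class SVM solver contains the optimization term $1/(\lambda T)$ below a threshold $\lambda T=\tilde\Theta(B)$ and loses it above. The resulting time to accuracy is $\tilde\Theta(\min\{B^2/\alpha^2,B^3/\alpha\})$ iterations. More data cannot reduce it by more than a polylogarithmic factor, while the logistic loss or a random stopping time reduces it to $\tilde O(B^2/\alpha)$.

## VII. Discussion & Future Work

Corollary 1 is a worst-case counterpart of the flat curves reported in [1], and it makes no claim about a particular dataset. The hard distributions depend on $\lambda$ and $T$. They limit guarantees for parameters fixed in advance, and do not apply to parameters chosen by validation.

We have located the threshold only between $B/360$ and $CB\iota^3$, and its exact position remains open. We have also not treated larger batches. The construction in Lemma 3 relies on the first coordinate never overshooting the next integer, which can fail when a batch contains several examples of one type.
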